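# The Price of Forgetting in Automatic Learning from Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kinber and Stephan showed that finite automata can learn every automatic family from positive data and negative counterexamples. Their learners make up for forgotten data by exhaustive search. We determine when such a search is needed. Let $n$ be the length of an index of the target. For every automatic family we construct an automatic iterative learner which changes its memory in only $O(n\log\log n)$ rounds, whatever counterexamples it receives. It identifies the target if the data recur, and on every text it converges to a subset missing $O(n\log\log n)$ words. The remaining words are exponentially expensive: for one fixed automatic family of finite sets, every automatic learner which is exact on all texts needs $2^{n-O(\sqrt n)}$ counterexamples, even if they are the least ones. More generally, a learner with $s\ge n$ bits of memory, which sees each datum at least $r$ times and may err on $d$ words, needs exponentially many counterexamples unless $sr(d+1)=\Omega(n^2)$. This threshold is optimal up to a factor $O(\log\log n)$, both for linear memory and for exact learning.

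**Keywords:** Inductive Inference; Automatic Families; Negative Counterexamples; Mind Changes; Memory Limitations.

## 1 Introduction

In identification in the limit [Gol67], a learner reads the words of an unknown language and must eventually settle on a correct description. A bound on the time of each update says little about the cost of the whole process, as a learner can spread a long computation over many rounds [Pit89]. This paper studies the total cost for learners whose updates are computed by finite automata.

### 1.1 Automatic Learners and Negative Counterexamples

Automatic learners were introduced by Jain, Luo and Stephan [JLS12]. They run in linear time per update [CJSS13], and they cannot retain all the data they see. As a result, they fail on some very simple families. They regain the power of recursive learners on *fat* texts, where every word recurs infinitely often [JLS12].

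In the model of Jain and Kinber [JK08], a learner also receives a negative counterexample whenever its conjecture is not contained in the target. Jain, Kinber and Stephan [JKS17, Theorem 14] proved that, with this help, automatic learners can learn all automatic families, even iteratively. Counterexamples can thus replace memory. However, those learners try the indices one after another, which takes exponentially many conjectures. It is natural to ask whether this cost belongs to the algorithm or to the model.

### 1.2 Efficient Query Learning

On words of a fixed length, a member of an automatic family is recognised by an ordered decision diagram of constant width. Automata and ordered decision diagrams are learnable in polynomial time from membership and equivalence queries [Ang87, RS93, GG95, Nak05], and also from least counterexamples of both signs [IJ91, BBS00].

For constant width and length $n$, the binary search of Rivest and Schapire [RS93], applied level by level, uses $O(n\log n)$ queries. We know of no better earlier bound for a polynomial-time learner. Majority voting needs only $O(n)$ queries, but takes exponential time [HPRW96]. All these algorithms can ask for a missing word when they are ready for it. A learner reading a text cannot.

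### 1.3 Memory Limitations

Raz [Raz19] proved that learning parities from random examples requires quadratic memory or exponentially many examples. His bound does not cover learners which ask queries, for which parities are easy. Flammarion, Pabbaraju, Papazov, Stouras and Svensson [FPPSS26] studied regular languages presented by positive data alone. There a polynomial-space learner can converge to a cofinite subset of the target, but it must miss exponentially many words in the worst case.

### 1.4 Contributions of This Paper

Theorem 10 gives, for every automatic family, an automatic iterative learner with $O(n\log\log n)$ mind changes. Every memory change of an iterative learner is a mind change, so no computation is hidden by this count. No learner can do better than $n-1$ in general (Proposition 14). A variant receives only $O(n)$ counterexamples.

The main new ingredient is a way to locate errors. We design subset queries for which every valid counterexample points to a faulty interval. This lowers the amortised cost of locating an error from $O(\log n)$ to $O(\log\log n)$. Subset queries are stronger than membership queries, and the construction uses that strength.

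The learner may miss the few words which appear only while it is busy. Theorem 15 shows that recovering them requires exponentially many counterexamples. Thus the exponential cost in [JKS17] is unavoidable. The lower bound holds for every hypothesis space and for all deterministic learners with subquadratic memory. Theorem 12 and Remark 13 give the corresponding upper bounds.

| Learner | Texts | Errors allowed | Conjectures |
|---|---|---|---|
| Automatic, iterative | Fat | None | $O(n\log\log n)$ suffice |
| Automatic, iterative | All | $O(n\log\log n)$ | $O(n\log\log n)$ suffice |
| Automatic | All | $o(n)$ | $2^{n-o(n)}$ needed |
| Automatic | All | None | $2^{n-O(\sqrt n)}$ needed |
| $o(n^2)$ bits of memory | All | None | $2^{n-o(n)}$ needed |
| $O(n^2)$ bits of memory | All | None | $O(n)$ suffice |

**Table 1.** Upper bounds hold for all automatic families and lower bounds for one fixed family. The memory figures refer to data of length $O(n)$.

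## 2 Preliminaries

Positions in a string are numbered from $0$, and $x[i,j)$ is the part of $x$ on positions $i,\dots,j-1$. The empty string is $\epsilon$. For a set $K$, we write $K(x)=1$ if $x\in K$ and $K(x)=0$ otherwise. "Least" refers to the length-lexicographic order.

The convolution $conv(x_1,\dots,x_k)$ writes the strings on parallel tracks, padding the shorter ones on the right. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. A family $(L_\alpha)_{\alpha\in I}$ over an alphabet $\Sigma$ is automatic if $I$ is regular and the relation "$\alpha\in I$ and $x\in L_\alpha$" is automatic.

**Lemma 1 (see [Büc60, KN95]).** *A relation defined from automatic relations by Boolean operations and quantification over strings and positions is automatic. The value of an automatic function is at most a constant longer than its longest argument.*

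A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every word of $L$ occurs. Here $\#$ is a pause. The text is *$r$-fold* if every word of $L$ occurs at least $r$ times, and *fat* if every word of $L$ occurs infinitely often.

**Definition 2 (based on [JK08, JKS17]).** A learner with hypothesis space $(H_\beta)$ holds a memory and a conjecture $\beta$. In each *round* it receives a datum and a *reply*. For the target $L$, the reply is $\#$ if $H_\beta\subseteq L$, and otherwise a *counterexample* from $H_\beta-L$. The new memory and conjecture are a function of the old memory, the datum and the reply.

(a) The learner is *automatic* if this function and the hypothesis space are automatic.

(b) It is *iterative* if its memory always equals its conjecture.

(c) A *mind change* is a change of conjecture. The learner *identifies* $L$ in a run if its conjectures converge to an index for $L$.

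Counterexamples are arbitrary unless stated otherwise. With *least* counterexamples, the reply is the least word of $H_\beta-L$. With *bounded* counterexamples, only words not exceeding the largest datum seen so far are taken into account.

We describe automatic learners through the following notion.

**Definition 3.** A *program* has a finite control and a constant number of tracks. In one *step* it applies an automatic function to its tracks. It may also ask whether a set $U$ is contained in an unknown set $K$, provided that "$x\in U$" is an automatic relation between $x$ and the tracks. The reply is $\#$ if $U\subseteq K$, and otherwise a word of $U-K$, called a *negative reply*.

Taking $U=\{x\}$ gives a membership query. Pieces of words are always stored at the positions which they occupy in the whole word, so adjacent pieces can be joined in one step. One step can also shift a track by one position, delete every second mark, or increment any marked collection of disjoint binary counters.

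## 3 Learning Sets of Bounded Width

Let $K\subseteq\Gamma^N$. Two prefixes $u,u'\in\Gamma^i$ are *equivalent* if $K(ut)=K(u't)$ for all $t\in\Gamma^{N-i}$. Equivalence of suffixes is defined symmetrically. The set $K$ has *width at most $w$* if there are at most $w$ classes of prefixes on each level $i=0,\dots,N$. There are then at most $2^w$ classes of suffixes on each level. Throughout this section $\Gamma$ and $w$ are constants, and $K$ has width at most $w$.

A finite automaton cannot find the middle of an interval, so we first prepare some labels. For $h\ge1$ put
$$B=\lceil\log_2(h+2)\rceil,\qquad b=B2^B,\qquad N=N_h=b2^h.$$
Then $N_1=16$, $2\le N_{h+1}/N_h\le6$, $hB\le b$, $2^B=O(\log N)$ and $B=O(\log\log N)$.

Divide the positions into $2^h$ *blocks* of length $b$, and each block into $2^B$ *cells* of length $B$. Each cell is labelled with its number within its block. For $0<k<2^h$, the left border of block $k$ has *rank* $1+\max\{j:2^j\text{ divides }k\}$. The two outer borders have rank $h+1$. A block stores the rank of its left border in its first cell. All labels have $B$ bits.

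A *dyadic interval of height $k$* consists of $2^k$ consecutive blocks, starting at a block whose number is divisible by $2^k$. If $k\ge1$, its middle border has rank $k$. Its other interior borders have smaller rank, and its ends have larger rank.

**Proposition 4.** *Given $h$ in unary, a program can write these labels in $O(N)$ steps. Afterwards it can find the middle of a marked dyadic interval of positive height, or recover such an interval from its middle, in $O(B)$ steps.*

**Proof.** Compute $B$ and the number of cells by simulating a Turing machine for a number of steps polynomial in $h$. Produce each cell by shifting a copy of the previous one by $B$ positions and incrementing it modulo $2^B$. To obtain the ranks, mark all blocks and repeat the following $h+1$ times: increment the counters of the marked blocks, and unmark every second marked block, keeping the first.

For the searches, move a cursor through all labels simultaneously, starting at the most significant bit. In $O(B)$ steps this finds the interior border of largest rank. In the same way one compares all ranks with that of a given border, and then selects the nearest borders of larger rank. ∎

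The program keeps a table in the manner of Angluin [Ang87]. As in [IHS14], space is saved by storing both prefixes and suffixes as trees. The *entries on level $i$* are the members of two sets $P_i\subseteq\Gamma^i$ and $E_i\subseteq\Gamma^{N-i}$, subject to these invariants.

(I1) $P_0=E_N=\{\epsilon\}$, $P_{i+1}\subseteq P_i\Gamma$ and $E_i\subseteq\Gamma E_{i+1}$.

(I2) The members of each $P_i$ are pairwise inequivalent, and so are those of each $E_i$.

Initially all sets other than $P_0$ and $E_N$ are empty. Entries are never removed. By (I2), each level has at most $w+2^w$ entries, so **only $O(N)$ entries are ever added**. By (I1), an entry can be stored on its level as a letter and a pointer to a slot on a neighbouring level. Hence the table fits on a constant number of tracks, and an entry can be spelled out in one step.

For $u,u'\in\Gamma^i$, write $u\sim u'$ if $K(ue)=K(u'e)$ for all $e\in E_i$. The table is *closed* if, for all $i<N$, $u\in P_i$ and $a\in\Gamma$, an element $\delta(u,a)\in P_{i+1}$ with $\delta(u,a)\sim ua$ has been recorded. We also record $K(u)$ for $u\in P_N$. A closed table is a layered automaton accepting
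$$A=\{x\in\Gamma^N:\delta(\epsilon,x)\in K\}.$$

Closure is maintained as follows. Level $i<N$ is flagged at the start and whenever an entry is added on level $i$ or $i+1$. To process it, remove the flag and compare each $ua$ in turn with the members of $P_{i+1}$, using $O(1)$ membership queries. If there is no match, add $ua$ to $P_{i+1}$ and put $\delta(u,a)=ua$. This preserves the invariants. Each addition raises at most two flags, so all this work takes $O(N)$ steps over the whole run. We restore closure after each use of the next lemma and do not count that cost again.

**Lemma 5.** *(a) Given $s\in\Gamma^i$ and a set $W$ of at most two suffixes from $\Gamma^{N-i}$, the program can obtain $u\in P_i$ with $K(ut)=K(st)$ for all $t\in W$. It adds entries only if no such $u$ exists already. It uses $O(1+\gamma)$ steps, where $\gamma$ is the number of entries added.*

*(b) The same holds with prefixes and suffixes exchanged.*

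**Proof.** For $k=i,i-1,\dots$, test whether some $p\in P_k$ satisfies
$$K(p\,s[k,i)\,t)=K(st)\quad\text{for all }t\in W.$$
Stop at the first success, which occurs at $k=0$ at the latest. Add $p\,s[k,j)$ to $P_j$ for $k<j\le i$, and return $p\,s[k,i)$.

If $p\,s[k,j)$ were equivalent to an old member of $P_j$, that member would have passed the test on level $j$. So the invariants are preserved, and $\gamma=i-k$. Part (b) is symmetric. ∎

Consider a block $[i,j)$ and a word $y$ on its positions. The *type* of $y$ is the map $u\mapsto\delta(u,y)$ from $P_i$ to $P_j$. The lexicographically least word of each type is called *standard*. We call $y$ *faithful* if $uy\sim\delta(u,y)$ for all $u\in P_i$.

A finite automaton reading $y$ and the table can compute the type. By Lemma 1, one step therefore suffices to replace every block of a word $x$ by the standard word of the same type. Denote the result by $\hat x$. A block has at most $w^w$ standard words, and a faithfulness test takes $O(1)$ steps.

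The block *grows* when an entry is added on one of the levels $i,\dots,j$. One addition makes at most two blocks grow. Types and faithfulness on a block change only when it grows.

**Lemma 6.** *Given an unfaithful word on a block, the program can make that block grow, using $O(B)$ steps and one application of Lemma 5.*

**Proof.** This is the search of [RS93], confined to a block. Let $y$ be the word, indexed by the positions in $[i,j)$. Find $u\in P_i$ and $e\in E_j$ such that
$$f(k)=K\big(\delta(u,y[i,k))\;y[k,j)\;e\big)$$
satisfies $f(i)\ne f(j)$.

Binary search finds a cell at whose ends $f$ differs. At each stage the remaining cells are those whose labels have certain leading bits, and the middle is at the first of them whose next bit is $1$. With a cursor in each cell, a stage takes $O(1)$ steps. A scan of the final cell then gives $k$ with $f(k)\ne f(k+1)$.

Let $p=\delta(u,y[i,k))$, and let $a$ be the letter of $y$ at position $k$. Then $pa\sim\delta(p,a)$, but the suffix $y[k+1,j)e$ separates these two prefixes. Lemma 5(b), with $W=\{pa,\delta(p,a)\}$, must therefore add an entry to $E_{k+1}$. ∎

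The remaining difficulty is to find the right block. Suppose that exchanging one particular block turns a member of $K$ into a non-member. If we ask about all exchanges of a single block at once, any negative reply exposes such a block. If several blocks have to be exchanged together, we shall find several errors, and each of them pays for its share of the search.

**Theorem 7.** *There is a program which, given $h$ and queries to $K\subseteq\Gamma^{N}$ with $N=N_h$, behaves as follows. It offers a layered automaton with at most $w$ states per level, waits to be handed a word on which the automaton and $K$ differ, makes a new offer, and so on.*

*(a) For all choices of these words and of the replies, it makes $O(N)$ offers and $O(N\log\log N)$ steps in total.*

*(b) A variant makes $O(N)$ offers and $O(N\log N)$ steps, and receives $O(N)$ negative replies.*

**Proof.** (a) The program first writes the labels and closes the table. Before each offer it makes all standard words faithful. For this purpose a block is flagged at the start and whenever it grows. To process a block, remove its flag and test its standard words. If one is unfaithful, apply Lemma 6. Over the whole run this takes $O(NB)$ steps.

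The program then offers $A$. Suppose it is handed $x$ with $A(x)\ne K(x)$. We call the following work a *refinement*. Compute $\hat x$ and ask for $K(x)$ and $K(\hat x)$. Note that $A(\hat x)=A(x)$.

*Case 1: $K(\hat x)=K(x)$.* The function
$$f(k)=K\big(\delta(\epsilon,\hat x[0,k))\;\hat x[k,N)\big)$$
satisfies $f(0)=K(\hat x)\ne A(\hat x)=f(N)$. Bisection with Proposition 4 finds a block $[i,j)$ with $f(i)\ne f(j)$ in $O(hB)=O(b)$ steps.

Put $u=\delta(\epsilon,\hat x[0,i))$ and $y=\hat x[i,j)$. As $y$ is standard, $uy\sim\delta(u,y)$. However, $\hat x[j,N)$ separates these prefixes. So Lemma 5(b) adds an entry to $E_j$.

The level $j$ is the right border of a block. Hence Case 1 occurs at most $2^w2^h$ times, and all its searches together take $O(2^hb)=O(N)$ steps.

*Case 2: $K(\hat x)\ne K(x)$.* Name the two words $x^+\in K$ and $x^-\notin K$. For a set $Z$ of blocks, let $x_Z$ agree with $x^-$ on $Z$ and with $x^+$ elsewhere. A *task* is a pair $(Z,v)$, where $v$ is a dyadic interval disjoint from $Z$, such that
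$$x_Z\in K\quad\text{and}\quad x_{Z\cup v}\notin K.$$
In the first task, $Z$ is empty and $v$ consists of all blocks.

**Claim 8.** *In $O(B)$ steps one can shrink $v$ so that $(Z,v)$ is still a task, and either $v$ is a block or $x_{Z\cup v'}\in K$ for both halves $v'$ of $v$.*

For $g\ge1$, cut $v$ at its interior borders of rank at least $g$, and call the parts *$g$-pieces*. They are dyadic intervals of height less than $g$. Once the cuts are marked, the program can ask about
$$U_g=\{x_{Z\cup v'}:v'\text{ is a }g\text{-piece of }v\}.$$
From any negative reply it obtains in one step a $g$-piece $v'$ such that $(Z,v')$ is a task.

We use binary search on heights, an idea familiar from [vEB77]. It maintains numbers $\ell$ and $c$ with these properties:

- $\ell$ is a multiple of $2^c$, and $v$ has height less than $\ell+2^c$;
- if $\ell>0$, then $x_{Z\cup v'}\in K$ for all $\ell$-pieces $v'$ of $v$.

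Start with $\ell=0$ and $c=B$. While $c>0$, ask about $U_g$ for $g=\ell+2^{c-1}$. If the reply is $\#$, put $\ell=g$. Otherwise replace $v$ by the piece obtained from the reply. In both cases decrease $c$ by one. The properties persist, because for $\ell>0$ the $\ell$-pieces of a $g$-piece are $\ell$-pieces of the old interval.

In binary, $g$ consists of the bits of $\ell$ fixed so far, then a $1$, then zeros. Each border records how the leading bits of its rank compare with those fixed bits. Advancing all cursors by one position therefore marks the cuts for the next query. So an iteration takes $O(1)$ steps.

At the end, $v$ has height at most $\ell$. Suppose it is not a block. Its height cannot be less than $\ell$, since $v$ would then be its own $\ell$-piece, contrary to $x_{Z\cup v}\notin K$. Thus its height is $\ell$, and its $\ell$-pieces are its halves. This proves the claim.

Apply the claim to the current task. If the resulting $v$ is a block, call the task a *leaf*. Otherwise let $v_1,v_2$ be its left and right halves. Both
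$$(Z\cup v_2,\;v_1)\quad\text{and}\quad(Z\cup v_1,\;v_2)$$
are tasks, and we process them recursively in this order. Different leaves have different blocks. If there are $\nu$ leaves, there are $2\nu-1$ tasks.

The recursion needs no stack. At a leaf $(Z,v)$, the part of $Z$ to the right of $v$ is the union of those halves $v_2$ whose tasks are pending. If it is empty, the refinement is finished. Otherwise its first block begins the most recent such $v_2$. Proposition 4 recovers $v_1$ and $v_2$ from their common border. Everything added to $Z$ after $v_2$ lies in $v_1$, so the next task is $((Z-v_2)\cup v_1,\;v_2)$.

It remains to process a leaf with block $[i,j)$. If this block has grown during the present refinement, do nothing. Otherwise write $x_Z=syt$ and $x_{Z\cup v}=sy't$, where $y,y'$ occupy the block. These two words still have the same type. Apply Lemma 5(a) to $s$ with $W=\{yt,y't\}$, obtaining $u\in P_i$. Then apply Lemma 5(b) to $t$ with $W=\{uy,uy'\}$, obtaining $e\in E_j$. We have
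$$K(uye)\ne K(uy'e).$$
If the block has still not grown, then $\delta(u,y)=\delta(u,y')$. So one of $y,y'$ is unfaithful, and Lemma 6 makes the block grow.

Thus the block of every leaf grows during the refinement. If the refinement adds $\gamma$ entries, then $1\le\nu\le2\gamma$, and it takes $O(\gamma B)$ steps.

In both cases a refinement adds an entry. As only $O(N)$ entries are ever added, there are $O(N)$ offers and $O(NB)$ steps.

(b) Apart from the searches in Lemma 6 and Claim 8, the program asks only $O(N)$ queries. Those searches are run $O(N)$ times, and we change them as follows.

In Lemma 6, test the cell borders one by one, starting from the end where $f=1$, until a $0$ appears. Then scan the last cell in the same direction. This takes $O(2^B+B)$ steps and $O(1)$ negative replies.

In Claim 8, ask about $U_1,U_2,\dots$ until the first negative reply. The cuts for each query come from the previous ones by deleting alternate marks. The piece found is a block, or its halves were covered by the preceding query. This takes $O(h)$ steps and one negative reply. ∎

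## 4 Learning All Automatic Families

Members of an automatic family contain words of different lengths, and the length of the index is unknown. A coding deals with both points.

Fix a deterministic automaton with state set $Q$ which accepts $conv(\alpha,x)$ iff $\alpha\in I$ and $x\in L_\alpha$. Let $\tau(z)$ be the set of states from which it accepts $conv(\epsilon,z)$. Let $\Gamma$ be the disjoint union of $\Sigma$, $\{\bot\}$ and the power set of $Q$. Given $N$, write $x=x'z$ with $|x'|=\min(|x|,N-1)$, and define
$$\pi(x)=x'\,\bot^{N-1-|x'|}\,\tau(z)\in\Gamma^N.$$
This is an automatic function of $x$ and a track of length $N$. For $L=L_\alpha$, put
$$K=\{y\in\Gamma^N:\pi^{-1}(y)\subseteq L\}.$$

**Proposition 9.** *(a) $U\subseteq K$ iff $\pi^{-1}(U)\subseteq L$. If $z\in\pi^{-1}(U)-L$, then $\pi(z)\in U-K$.*

*(b) For every $N$, the set $K$ has width at most $|Q|+2$.*

*(c) If $N>|\alpha|$, then $\pi(L)\subseteq K$.*

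**Proof.** Part (a) is immediate.

For (b), level $N$ has at most two classes. Let $i<N$. For $u\in\Sigma^i$, we have $\pi^{-1}(ut)=uY_t$, where $Y_t$ does not depend on $u$. So the class of $u$ is determined by the state reached after the first $i$ columns of $conv(\alpha,u)$. For $u\in\Gamma^i-\Sigma^i$, the set $\pi^{-1}(ut)$ is empty unless $t=\bot^{N-1-i}\tau(\epsilon)$. These prefixes form at most two further classes.

For (c), two different words with the same code share their first $N-1\ge|\alpha|$ letters, and their remainders have the same value of $\tau$. Hence both are in $L$ or neither is. ∎

**Theorem 10.** *For every automatic family there are an automatic iterative learner $\mathbf M$ and a bound $R(n)=O(n\log\log n)$ with the following property. Let the target $L$ have an index of length $n$. Let the data be any sequence over $L\cup\{\#\}$, and let the counterexamples be arbitrary.*

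*The memory of $\mathbf M$ determines a set $S\subseteq L$ which never shrinks. Except in at most $R(n)$ rounds, called working rounds, $\mathbf M$ conjectures $S$, receives a datum in $S\cup\{\#\}$, and leaves its memory unchanged. The memory has length $O(n+m)$, where $m$ is the length of the longest datum so far.*

*A second such learner has $O(n\log n)$ working rounds and receives only $O(n)$ counterexamples.*

**Proof.** The learner runs the program of Theorem 7 with $w=|Q|+2$, starting with $h=1$. It asks a query $U$ by conjecturing $\pi^{-1}(U)$ and applying $\pi$ to the counterexample, if any. By Proposition 9, each step is simulated correctly in $O(1)$ rounds.

Initially $S$ is empty. Later it is stored as a copy of an offered automaton, together with the length $N$ used for that offer.

The learner starts at rest. At rest it conjectures $S$ and ignores data in $S\cup\{\#\}$. When a datum $x\notin S\cup\{\#\}$ arrives, it stores $x$ and runs the following algorithm, ignoring all further data until it rests again.

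**Working Algorithm of the learner $\mathbf M$**

1. Run the program until it offers a set $A$, or take its present offer if it is waiting. Let $H=\pi^{-1}(A)$.
2. If $S\cup\{x\}\not\subseteq H$, take the least $z\in(S\cup\{x\})-H$ and ask whether $\pi(z)\in K$. If so, hand $\pi(z)$ to the program. If not, increase $h$ by one and restart the program, keeping $S$ and $x$. In either case go to 1.
3. Otherwise conjecture $H$. If the reply is a counterexample $z$, hand $\pi(z)$ to the program and go to 1.
4. Otherwise put $S=H$, erase $x$, and rest.

**End Working Algorithm**

Every word handed over lies in $K-A$ or in $A-K$, as Theorem 7 requires. Step 4 is reached only when $S\subseteq H\subseteq L$. So $S$ stays inside $L$ and never shrinks.

In step 2 we have $z\in L$. By Proposition 9(c), $h$ is increased only when $N_h\le n$. Hence the lengths used grow geometrically and never exceed $\max(16,6n)$. All runs of the program together make $O(n)$ offers and $O(n\log\log n)$ steps.

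Each pass through the algorithm takes $O(1)$ further rounds. It hands over a word, increases $h$, or ends the working period. Every working period after the first starts with $H=S$ and $x\notin H$, so it includes a pass of one of the first two kinds. Thus there are $O(n)$ passes. This gives the bound $R(n)$. The bound on the memory follows from the bound on $N$ and Lemma 1.

All tests and updates are automatic by Lemma 1. Use the memory itself as the conjecture. It denotes the set being asked about if a query is pending, and $S$ otherwise. Malformed strings denote the empty set. This hypothesis space is automatic, and $\mathbf M$ is iterative.

The second learner uses Theorem 7(b). ∎

**Corollary 11.** *On every $r$-fold text for $L$, the learner $\mathbf M$ converges, after at most $R(n)$ mind changes, to a subset of $L$ which misses at most $R(n)/r$ words. In particular, it identifies $L$ if $r>R(n)$, and hence on every fat text.*

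**Proof.** Every occurrence of a word outside the final set $S$ falls into a working round. ∎

Additional memory can take the place of repetitions. The next learner uses the counters of Misra and Gries [MG82].

**Theorem 12.** *For every automatic family and every $\kappa\in\mathbb N\cup\{\infty\}$, there is a polynomial-time learner which makes at most $R(n)$ mind changes and identifies the target on every $r$-fold text with $r(\kappa+1)>R(n)$. It uses $O\big((1+\min(\kappa,R(n)))(n+m)\big)$ bits of memory. For $\kappa=\infty$, it identifies the target on every text.*

**Proof.** The learner simulates $\mathbf M$, copies its conjectures, and keeps a store of at most $\kappa$ words with counters. In each round it first deletes the stored words which lie in the current $S$. If the datum $x$ is outside $S\cup\{\#\}$, it *registers* $x$ and passes $x$ to $\mathbf M$. Otherwise it passes a stored word, or $\#$ if there is none.

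To register $x$, increment its counter if it is stored. Otherwise store it with counter $1$ if there is room. If there is no room, decrement all counters and delete the words whose counter becomes $0$.

Every registration occurs in a working round of $\mathbf M$, so there are at most $R(n)$ of them. This gives the memory bound. A decrement cancels $\kappa+1$ registrations of different words, including the current one. Hence there are at most $R(n)/(\kappa+1)<r$ decrements.

Suppose that $z\in L$ lies outside the final $S$. It is registered at least $r$ times and loses at most one registration per decrement. So from some time on it stays in the store. Then $\mathbf M$ receives a word outside $S$ in every later round, contrary to Theorem 10. ∎

**Remark 13.** If computation time is unrestricted, standard majority voting (compare [HPRW96]) removes the factor $\log\log n$. There are $2^{O(N)}$ subsets of $\Gamma^N$ of width at most $w$. Let $A$ be the majority vote of those consistent with all answers so far. If $A$ has width at most $w$, offer it. Otherwise $w+1$ prefixes and at most $w^2$ suffixes witness its larger width, and $O(1)$ membership queries find a word on which $A$ and $K$ differ.

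Each such word eliminates at least half of the candidates. So $O(N)$ queries and offers suffice, and the answers occupy $O(N^2)$ bits. Using this procedure in the proofs of Theorems 10 and 12 gives a recursive learner which identifies the target on every text, with $O(n)$ mind changes and $O(n(n+m))$ bits of memory.

## 5 Lower Bounds

Two elementary examples show that the bound in Theorem 10 is nearly optimal, and that it does not extend to bounded counterexamples.

**Proposition 14.** *There are automatic families for which every learner that succeeds on all fat texts needs, on some target with an index of length $n$,*

*(a) at least $n-1$ mind changes with least counterexamples;*

*(b) at least $2^n-1$ mind changes with bounded counterexamples.*

**Proof.** (a) Take the finite subsets of $0^*$, indexed by characteristic strings. We build a target $Y$, initially empty, and present its current members cyclically. At first the words $0^i$ with $i<n$ are undecided and all other words are excluded. Answer a conjecture by its least word outside $Y$, if any, and exclude that word for good. If the conjecture equals $Y$ and an undecided word remains, add one such word to $Y$.

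This is a valid run on a fat text for the final $Y$. The learner eventually conjectures that set, so all $n$ words get decided. A period without a mind change decides at most one of them.

(b) Take $L_\alpha=\{x\in\{0,1\}^{|\alpha|}:x\le_{lex}\alpha\}$. Starting with $\alpha=0^n$, present $L_\alpha$ cyclically until the learner conjectures it, and then move to the next $\alpha$, if there is one. The bounded replies given so far remain valid for all later targets. So the learner conjectures all $2^n$ sets. ∎

We now define the family for the main lower bound. Regard $\{0,1\}^n$ as a vector space over $\mathbb F_2$. For $a,z\in\{0,1\}^n$ and $J\subseteq\{0,\dots,n-1\}$, let
$$X_{a,J,z}=\{x\in\{0,1\}^n:a\cdot x=0\text{ and }x|_J\ne z|_J\}\cup\{z\}.$$
Write $\langle x,j\rangle=conv(x,1^j0^{n-j})$. For $0\le d\le n$, let
$$L_{a,J,z,d}=\{\langle x,j\rangle:x\in X_{a,J,z},\ 0\le j\le d\}.$$
The four parameters fit on four tracks of length $n$, and a finite automaton can check membership. So these sets, for all $n\ge1$, form an automatic family $\mathcal P$ of finite languages.

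Intuitively, a target is a hyperplane with a hole, and the hole contains one isolated point $z$. The learner sees $z$ among a few other data before it can tell which of them is special. The hole is placed so that the early replies are unaffected by it. The rest of the text reveals the hole, but little about where $z$ lies inside it.

**Theorem 15.** *Fix $n$, $d\le n$ and $r\ge1$, and put $k=r(d+1)$. Consider a deterministic learner with any hypothesis space, and all its runs on $r$-fold texts for the targets $L_{a,J,z,d}$ with these $n$ and $d$, with least counterexamples. Suppose that*

*(i) in each run, all but finitely many conjectures differ from the target in at most $d$ words;*

*(ii) altogether, at most $2^s$ pairs of memory and conjecture occur in the first $n$ rounds of these runs.*

*Then some run contains at least $2^\theta-1$ different counterexamples, and hence as many different conjectures, where*
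$$\theta=n-2\sqrt{(s+2n)(k+1)}-k-2.$$

**Proof.** We may assume $\theta>0$. Put $t=\big\lceil\sqrt{(s+2n)/(k+1)}\,\big\rceil$. Then
$$n-1-\frac{s+2n}{t}-t(k+1)\ge\theta,\tag{1}$$
and in particular $t(k+1)<n$.

We first describe an *opening* of $tk$ rounds. It maintains a subspace $V\subseteq\mathbb F_2^n$, initially $\{0\}$, and a linear map $\lambda:V\to\mathbb F_2$. A word is *approved* if it is $\langle x,j\rangle$ with $j\le d$, $x\in V$ and $\lambda(x)=0$.

For $i=1,\dots,t$, choose any $x_i\notin V$. Extend $V$ by $x_i$, setting $\lambda(x_i)=0$. Then present each of $\langle x_i,0\rangle,\dots,\langle x_i,d\rangle$ exactly $r$ times. In each of these rounds, reply with the least word of the current conjecture which is not approved, or with $\#$ if there is none. If the reply is $\langle x,j\rangle$ with $x\in\mathbb F_2^n-V$, extend $V$ by $x$, setting $\lambda(x)=1$.

Throughout the opening, $\dim V\le t(k+1)<n$. So there are at least $2^{n-1}$ choices for each $x_i$, and at least $2^{(n-1)t}$ possible sequences $(x_1,\dots,x_t)$.

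For each sequence, consider the final $V$ and $\lambda$. Choose $a$ with $a\cdot x=\lambda(x)$ on $V$. Choose a set $J$ of $\dim V$ coordinates such that restriction to $J$ is injective on $V$. For every $i$, the only $x\in V$ with $x|_J=x_i|_J$ is $x_i$. Therefore
$$X_{a,J,x_i}\cap V=\ker\lambda.$$
It follows that $L_{a,J,x_i,d}$ contains all approved words, including the data, and none of the counterexamples. Hence **the opening is valid, with least counterexamples, for each of the $t$ targets $L_{a,J,x_i,d}$**.

Classify the sequences by $a$, by $J$, and by the memory and conjecture at the end of the opening. By (ii) there are at most $2^{s+2n}$ classes. Some class $F$ thus has at least $2^{(n-1)t-s-2n}$ members.

The class $F$ is contained in the product of its $t$ projections. So, for some $i$, the word $x_i$ takes at least $2^{n-1-(s+2n)/t}$ values in $F$. By (1), a set $Z$ of at least $2^\theta$ of these values have the same restriction to $J$. Consequently there is a single language $L_0$ such that, for every $z\in Z$,
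$$L_z:=L_{a,J,z,d}=L_0\cup\{\langle z,0\rangle,\dots,\langle z,d\rangle\},$$
and the union is disjoint.

Now continue from the common memory and conjecture of $F$. Present a fat text for $L_0$, and give least counterexamples with respect to $L_0$. Call this the *reference run*. Say that $z\in Z$ is *hit* when a reply is $\langle z,j\rangle$ for some $j\le d$.

For each $z\in Z$, take an opening from $F$ with $x_i=z$ and follow it by the same fat text. The result is an $r$-fold text for $L_z$. After the opening, the learner's run on this text agrees with the reference run until $z$ is first hit. Indeed, a reply $\#$ for $L_0$ is also correct for $L_z$, and a least counterexample for $L_0$ which is outside $L_z$ is also the least counterexample for $L_z$.

Suppose that two different $z,z'\in Z$ are never hit. By (i), some conjecture in the reference run differs in at most $d$ words from each of $L_z$ and $L_{z'}$. This is impossible, as those languages differ in $2d+2$ words.

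So at most one element of $Z$ is never hit. Let $z$ be that element if it exists, and otherwise the element whose first hit comes last. The run for $L_z$ contains a hit of every other element of $Z$. These are $|Z|-1$ different counterexamples. ∎

**Corollary 16.** *The following worst-case bounds hold for targets in $\mathcal P$ with indices of length $n$, even with least counterexamples.*

*(a) Every automatic learner which identifies $\mathcal P$ on all texts needs $2^{n-O(\sqrt n)}$ counterexamples.*

*(b) Let $s\ge n$, $r$ and $d$ be functions of $n$ with $sr(d+1)=o(n^2)$. Every learner whose memory and conjecture occupy $s$ bits, and which learns $\mathcal P$ with at most $d$ errors on all $r$-fold texts, needs $2^{n-o(n)}$ counterexamples. This applies to every automatic learner when $r(d+1)=o(n)$.*

**Proof.** For an automatic learner, the least counterexample is an automatic function of the conjecture and the index of the target. By Lemma 1, the maximum of $n$ and the lengths of the memory and conjecture therefore increases by at most a constant per round. So condition (ii) holds with $s=O(n)$. Both parts now follow from Theorem 15. ∎

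Conversely, Corollary 11 gives efficient learning with $s=O(n)$ as soon as $r(d+1)>R(n)$. For $d=0$, data of length $O(n)$ and a suitable constant $C$, Theorem 12 gives efficient learning when $s\ge Cn$ and $sr\ge CnR(n)$. In both cases the threshold in Corollary 16(b) is optimal up to a factor $O(\log\log n)$.

## 6 Conclusions

With negative counterexamples, a finite automaton learns all but $O(n\log\log n)$ words of any member of an automatic family in $O(n\log\log n)$ working rounds. If the data recur, it learns the language exactly. If they do not, counterexamples still make up for lost data, as shown in [JKS17], but in general only at exponential cost. Quadratic memory is necessary and sufficient to avoid that cost on data of length $O(n)$.

Three questions remain open. The first is whether an automatic iterative learner can achieve $O(n)$ mind changes on fat texts. The second concerns the hypothesis space: ours contains sets outside the target family, and we do not know which families can be learnt efficiently without them. The third is which automatic families admit an automatic learner that is exact on all texts and needs only polynomially many counterexamples.
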